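\documentclass[letterpaper,twocolumn,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\PP}{\mathcal{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\dist}{dist}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\title{\LARGE\bf The Optimal Closure Error of State-Inclusive Koopman Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A state-inclusive Koopman model lifts a nonlinear system to $N$ observables that contain the state and obey a linear equation up to a residual. A basic question is how small this residual can be when the observables are chosen freely. We answer it for stable linear models of systems on compact forward invariant sets. For every $C^1$ system and every invariant measure, $N$ times the least mean-square residual converges to an explicit constant, given by the cube root of the spectral density of the state. The least uniform residual is always $O(\sqrt{n/N})$ in state dimension $n$. It has exact order $N^{-1/2}$ if and only if the state has some absolutely continuous spectrum for some invariant measure. For smooth Axiom A systems only three rates occur: faster than any power of $N$ for a single attracting orbit, $N^{-1}$ for several equilibria or cycles, and $N^{-1/2}$ for chaos. The lower bounds hold for all dictionaries, and the upper bounds are attained by explicit filters. We apply the results to the Van der Pol oscillator and the toggle switch.
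\end{abstract}

\section{Introduction}
Koopman methods replace a nonlinear system $\dot x=f(x)$ by a linear system acting on functions of the state \cite{koopman,mezic}. In applications one keeps finitely many functions $\psi$ and includes the state among them, so that predictions can be read off linearly. Exact models of this kind are rare. On a compact connected domain, multistability is already an obstruction \cite{brunton,los,ka}.

Johnson and Yeung \cite{jy} therefore asked only for \emph{finite approximate closure}, meaning $\dot\psi=K\psi+r$ with $r$ uniformly small. They posed the problem of minimizing $r$ jointly over $K$ and $\psi$, proposed products of logistic functions as a dictionary, and suggested that stability can be read from $K$ once $r$ is small.

Later work has mostly treated a given dictionary. There are closure estimates for logistic and mixed dictionaries \cite{jby}, convergence theorems for extended dynamic mode decomposition \cite{km}, and uniform bounds for kernel dictionaries in terms of a mesh size \cite{kohne}. The failure of invariance can be measured from data \cite{haseli,conradie} and used as a training loss \cite{coote}. A lower bound on the number of basis functions for long-time prediction of one bistable equation appears in \cite{allencahn}. To our knowledge, the minimum of the residual over all dictionaries has not been determined, even in order of magnitude.

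We determine it here. The problem needs a normalization, and we require $K+K^T\le0$. Let $\delta_N$ be the least uniform residual with $N$ observables, and let $\delta_N^\mu$ be the least residual in $L^2(\mu)$ for an invariant measure $\mu$. Our main result (Theorem \ref{thm:main}) is the exact law
\begin{equation}\label{eq:intro}
\lim_{N\to\infty}N(\delta_N^\mu)^2=\frac1{4\pi^2}\sup_Q\Big(\int\tr\,(Q^{\frac12}S_\mu Q^{\frac12})^{\frac13}d\xi\Big)^3 .
\end{equation}
Here $S_\mu$ is the spectral density of the state, and $Q$ runs over positive semidefinite matrices of trace one. No mixing or hyperbolicity is assumed. For the mean-square residual along the worst trajectory, the constant is the supremum of (\ref{eq:intro}) over $\mu$.

For the uniform residual we prove the following.
\begin{itemize}
\item Every system has error $\delta$ with $O(n/\delta^2)$ observables, so the lifted dimension suffers no curse of dimensionality (Theorem \ref{thm:univ}).
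\item The order $N^{-1/2}$ is exact if some $S_\mu$ is nonzero, and otherwise $\delta_N=o(N^{-1/2})$ (Theorem \ref{thm:dich}).
\item Any exponential instability forces $\delta_N\ge c/N$. Stability is thus tested by the product $N\delta$, not by $\delta$ (Theorem \ref{thm:stab}).
\item Smooth Axiom A systems have exactly three possible rates (Theorem \ref{thm:tri}).
\end{itemize}

Several ideas come from elsewhere. Delay observables are standard in Koopman analysis \cite{arbabi}. Slow tapering of a shift is Berg's technique \cite{berg}. That absolutely continuous spectrum obstructs approximate invariance is a theme of Voiculescu's perturbation theory \cite{voiculescu}, and limits of Herglotz functions are used to bound such spectrum in \cite{pr}. The cube root arises as in the Panter--Dite law of quantization \cite{pd}.

Section \ref{sec:problem} formulates the problem. Section \ref{sec:lower} proves the lower bounds. Section \ref{sec:filters} constructs the lifting functions, and Section \ref{sec:rates} shows that they are optimal. Section \ref{sec:examples} treats examples.

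\section{The Optimal Closure Problem}\label{sec:problem}
Consider the system $\dot x=f(x)$ on $M\subset\R^n$.
\begin{assumption}
The set $M$ is nonempty, compact and forward invariant, and $f$ is $C^1$ near $M$.
\end{assumption}
We multiply $f$ by a smooth cutoff equal to one near $M$. The flow $\Phi_t$ then exists for all $t\in\R$, and there are $R,A>0$ with $|x(t)|\le R$ and $|\ddot x(t)|\le A$ on all complete trajectories through $M$. Vector norms are Euclidean, and $\re Z=(Z+Z^*)/2$ for a square matrix $Z$.

\subsection{The Generator and the Spectral Density}
An \emph{observable} is a continuous function $g$ on $M$, possibly vector valued, for which
\[
\LL g=\lim_{t\downarrow0}t^{-1}(g\circ\Phi_t-g)
\]
exists uniformly. For an invariant probability measure $\mu$ on $M$, the spectral measure of $g$ is the positive semidefinite matrix measure $\sigma$ with
\[
\int(g\circ\Phi_t)\,g^*\,d\mu=\int e^{i\xi t}\,d\sigma(\xi).
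\]
We write $\sigma_\mu$ for the spectral measure of the state $g(x)=x$, and $S_\mu(\xi)$ for the density of its absolutely continuous part.

Throughout, $\PP$ is a nonempty, convex, weakly compact set of invariant probability measures on $M$. They need not be ergodic. Put
\[
\|r\|_M=\max_M|r|,\qquad \|r\|_\PP=\max_{\mu\in\PP}\|r\|_{L^2(\mu)} .
\]
For $\PP=\{\mu\}$ this is the usual least-squares loss. For the set $\PP_{\rm all}$ of all invariant measures, the Krylov--Bogolyubov argument gives
\begin{equation}\label{eq:kb}
\|r\|_{\PP_{\rm all}}^2=\lim_{T\to\infty}\max_{x\in M}\frac1T\int_0^T|r(\Phi_tx)|^2dt .
\end{equation}
Finally, let
\begin{equation}\label{eq:J}
J(\PP)=\sup_{\mu\in\PP}\,\sup_Q\int_\R\tr\,\big(Q^{1/2}S_\mu(\xi)Q^{1/2}\big)^{1/3}d\xi,
\end{equation}
where $Q\ge0$ is Hermitian with $\tr Q=1$.

\subsection{Problem Statement}
Without a normalization, the least residual is zero for every system.
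\begin{example}
Take $\psi=(x,\epsilon f(x))$ and $K=\left[\begin{smallmatrix}0&I/\epsilon\\0&0\end{smallmatrix}\right]$. The residual is $(0,\epsilon\,Df\,f)$, which tends to zero with $\epsilon$. The prediction is $x+tf(x)$ for every $\epsilon$.
\end{example}
We therefore measure the residual in a norm that the linear model does not amplify.
\begin{definition}
A \emph{model} of dimension $N$ for a real observable $g$ consists of an observable $\psi:M\to\R^N$ and real matrices $K,C$ with
\[
C\psi=g,\qquad K+K^T\le0 .
\]
Its residual is $r=\LL\psi-K\psi$ and its \emph{error} is $\|C\|\,\|r\|_M$. The infimum of the error over models of dimension at most $N$ is $\delta_N(g)$. Replacing $\|r\|_M$ by $\|r\|_\PP$ defines $\delta_N^\PP(g)\le\delta_N(g)$. We omit $g$ when it is the state.
\end{definition}

By variation of constants, a model of the state with error $\delta$ satisfies
\begin{equation}\label{eq:pred}
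|\Phi_tx-Ce^{tK}\psi(x)|\le\delta t\qquad(x\in M,\ t\ge0),
\end{equation}
which is the form of bound sought in \cite{jy}. No Lyapunov stable matrix is excluded: if $K^TP+PK\le0$ with $P>0$, we may use $P^{1/2}\psi$.

The state can also be made to appear literally. Rescale so that $\|C\|\le1$, append $n$ zero observables, and extend $C$ to $[C,\ (I-CC^T)^{1/2}]$. This matrix has orthonormal rows. An orthogonal change of coordinates then gives $\psi=(x,\Lambda)$ and $C=[I,\ 0]$, with the same error and dimension $N+n$.

We also use complex models, with $K+K^*\le0$. A complex model of dimension $m$ for $u$ gives a real model of dimension $2m$ for $\re u$, with no larger error.

\begin{lemma}\label{lem:add}
For $\R^n$-valued observables, $\delta_n(g)\le\|\LL g\|_M$ and
\[
\delta_{N_1+N_2}(g_1+g_2)\le\delta_{N_1}(g_1)+\delta_{N_2}(g_2).
\]
The same holds for $\delta^\PP$.
\end{lemma}
\begin{proof}
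For the first bound take $\psi=g$ and $K=0$. For the second take $\psi=(t_1\psi_1,t_2\psi_2)$, $K=K_1\oplus K_2$ and $C=[C_1/t_1,\ C_2/t_2]$. Then $\|C\|^2\le\sum\|C_i\|^2/t_i^2$ and $\|r\|^2\le\sum t_i^2\|r_i\|^2$. Choose $t_i^2=\|C_i\|/\|r_i\|$, passing to a limit if one of these norms vanishes.
\end{proof}

\section{Limits on the Choice of Basis Functions}\label{sec:lower}

\subsection{What Closure Says About Stability}
Replacing $K$ by $K-\epsilon I$ changes the error arbitrarily little. Theorem \ref{thm:univ} will therefore give every system Hurwitz models with arbitrarily small error. So a small error alone says nothing about stability. An error that is small compared with $1/N$ does.

\begin{theorem}\label{thm:stab}
Let $p\ne q$ have backward trajectories in $M$, and suppose $E=\int_{-\infty}^0|\Phi_tp-\Phi_tq|^2dt$ is finite. Then for every $N$,
\[
N\delta_N\ge\frac{2\,|p-q|^3}{27\,E}.
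\]
\end{theorem}
\begin{proof}
Take a model of dimension $N$ with $\|C\|\le1$ and $\|r\|_M=\delta$. For $a>0$ put
\[
\Theta(s)=(s-K)(s+a-K)^{-1},\qquad b(s)=\det\Theta(s).
\]
For every vector $v$,
\[
|(s+a-K)v|^2-|(s-K)v|^2\ge(a^2+2a\re s)|v|^2 .
\]
Hence $\|\Theta\|\le1$ on $\re s\ge-a/2$, and there $|b|\le1$ and $\|\adj\Theta\|\le1$. Define $h$ and $k$ by their Laplace transforms $\hat h=1-b$ and
\[
\hat k(s)=b(s)C(s-K)^{-1}=C(s+a-K)^{-1}\adj\Theta(s).
\]
Both transforms are strictly proper with poles in $\re s\le-a$.

For a unit vector $e$, Plancherel's theorem on the line $\re s=-a/2$ gives
\[
\int_0^\infty|e^Tk|^2e^{at}dt\le\int_0^\infty|e^TCe^{tK}|^2e^{-at}dt\le\frac1a .
\]
So $\int_0^\infty|e^Tk|\,dt\le1/a$ by Cauchy--Schwarz. On the imaginary axis $|1-b|^2\le2\re(1-b)$, and Fourier inversion gives
\[
\int_0^\infty h^2dt\le\frac1{2\pi}\int2\re\hat h(i\xi)\,d\xi=h(0)=Na .
\]

Let $y$, $z$ and $w$ be the differences of the state, of $\psi$ and of $r$ along the two trajectories. Then $z$ is bounded, $\dot z=Kz+w$, $y=Cz$ and $|w|\le2\delta$. Since $k(0)=C$ and $\dot k-kK=-hC$, integration by parts yields
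\[
y(0)=\int_0^\infty k(t)w(-t)\,dt+\int_0^\infty h(t)y(-t)\,dt .
\]
Thus $|p-q|\le2\delta/a+\sqrt{NaE}$. Take $a=4|p-q|^2/(9NE)$.
\end{proof}

For instance, if $|\Phi_tp-\Phi_tq|\le|p-q|e^{\lambda t}$ for $t\le0$, then $N\delta_N\ge\frac4{27}\lambda|p-q|$.

\subsection{The Cost of Continuous Spectrum}
\begin{theorem}\label{thm:lower}
$\liminf_{N\to\infty}N(\delta_N^\PP)^2\ge J(\PP)^3/(4\pi^2)$.
\end{theorem}
\begin{proof}
Fix $\mu\in\PP$ and $Q$, and write $S=S_\mu$. Take models of dimension $N$, along a sequence $N\to\infty$, with $\|C\|\le1$ and $N\|r\|_{L^2(\mu)}^2\to\ell<\infty$. Put
\begin{gather*}
H_N(s)=C(s-K)^{-1},\qquad G_N(s)=H_N(s)C^*,\\
m_N(s)=N^{-1}\tr\,(s-K)^{-1}.
\end{gather*}
Let $S_r$ be the spectral density of $r$. Since $(\LL-K)\psi=r$, the spectral theorem gives, for almost every $\xi$,
\begin{equation}\label{eq:factor}
S(\xi)=H_N(i\xi)S_r(\xi)H_N(i\xi)^* .
\end{equation}
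Below, $\|\cdot\|_p$ denotes the $\ell^p$ norm of the singular values.

\textbf{Step 1: limits.} On $\re s>0$, the functions $G_N$ and $m_N$ have nonnegative real part and are bounded by $1/\re s$. By Herglotz's theorem, such a function equals $\int(s-i\xi)^{-1}d\lambda(\xi)$ for a positive measure $\lambda$ of total mass at most the identity. Its boundary values exist almost everywhere, with real part $\pi$ times the density of $\lambda$. Pointwise convergence of such functions implies vague convergence of their measures.

Pass to a subsequence on which $G_N\to G$ and $m_N\to m$, and on which $N\tr S_r\,d\xi$ converges vaguely to a measure $\eta$. Let $\nu$ be the measure of $m$, and let $\rho(\xi)=\pi^{-1}\re G(i\xi)$. Then
\begin{equation}\label{eq:budgets}
\int\rho\,d\xi\le I,\qquad\nu(\R)\le1,\qquad\eta(\R)\le\ell .
\end{equation}

\textbf{Step 2: output feedback.} Fix an $n\times n$ matrix $Z$ with $\re Z>0$, and put
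\begin{gather*}
Y_N(s)=(s-K+C^*Z^{-1}C)^{-1},\\
F_N(s)=(\re Z)^{1/2}(Z+G_N(s))^{-1}.
\end{gather*}
The resolvent identity gives $Z^{-1}CY_N=(Z+G_N)^{-1}H_N$. Also $\re Y_N=Y_N^*\re(Y_N^{-1})Y_N$, and
\[
\re(Y_N^{-1})\ge C^*(Z^{-1})^*(\re Z)Z^{-1}C .
\]
Taking traces,
\begin{equation}\label{eq:trace}
\|F_NH_N\|_2^2\le\re\tr Y_N .
\end{equation}
This extends to the imaginary axis, away from finitely many poles.

The matrix $Y_N-(s-K)^{-1}$ has rank at most $n$ and norm at most $2/\re s$. So $N^{-1}\tr Y_N$ is a function of the kind in Step 1, and it converges to $m$ for every choice of $Z$. By (\ref{eq:factor}) and (\ref{eq:trace}), on the imaginary axis
\[
\|F_NS^{\frac12}\|_1=\|F_NH_NS_r^{\frac12}\|_1\le\big(\re\tr Y_N\cdot\tr S_r\big)^{\frac12}.
\]
Integrating over a compact interval $B$ and using Cauchy--Schwarz,
\begin{equation}\label{eq:interval}
\limsup_N\int_B\|F_NS^{1/2}\|_1d\xi\le\big(\pi\,\nu(B)\,\eta(B)\big)^{1/2}.
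\end{equation}

The $F_N$ are analytic and uniformly bounded, because $\re(Z+G_N)\ge\re Z$. Their boundary values therefore converge weak-$*$ in $L^\infty$ to those of $F=(\re Z)^{1/2}(Z+G)^{-1}$. The integral in (\ref{eq:interval}) is the supremum of $\re\int_B\tr(VF_NS^{1/2})\,d\xi$ over measurable contractions $V(\xi)$, so it is weak-$*$ lower semicontinuous. The bound thus holds with $F$ in place of $F_N$. Lebesgue differentiation gives, almost everywhere,
\begin{equation}\label{eq:local}
\big\|(\re Z)^{\frac12}(Z+G(i\xi))^{-1}S^{\frac12}\big\|_1\le(\pi\nu'\eta')^{\frac12},
\end{equation}
where $\nu'$ and $\eta'$ are the densities of $\nu$ and $\eta$.

\textbf{Step 3: matching.} Outside one null set, (\ref{eq:local}) holds for a countable dense set of $Z$, and so for all $Z$ with $\re Z>0$. We may now let $Z$ depend on $\xi$. Take $Z=G(i\xi)^*+\pi\epsilon I$ and write $\rho_\epsilon=\rho+\epsilon I$. Then $\re Z=\pi\rho_\epsilon$ and $Z+G=\pi(2\rho+\epsilon I)\le2\pi\rho_\epsilon$. These matrices commute, so
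\[
\|\rho_\epsilon^{-1/2}S^{1/2}\|_1\le2\pi(\nu'\eta')^{1/2}.
\]
H\"older's inequality for singular values gives
\[
\|Q^{\frac12}S^{\frac12}\|_{2/3}\le\|Q^{\frac12}\rho_\epsilon^{\frac12}\|_2\,\|\rho_\epsilon^{-\frac12}S^{\frac12}\|_1 .
\]
Raise this to the power $2/3$ and let $\epsilon\to0$:
\[
\tr\,(Q^{1/2}SQ^{1/2})^{1/3}\le\big(4\pi^2\,\tr(Q\rho)\,\nu'\,\eta'\big)^{1/3}.
\]
By H\"older's inequality and (\ref{eq:budgets}), the integral of the left side is at most $(4\pi^2\ell)^{1/3}$.
\end{proof}

\section{Filtered Lifting Functions and Approximate Closure}\label{sec:filters}
For $\beta\in C_c^\infty(\R)$ and a continuous $g$ on $\R^n$, let
\begin{gather*}
\beta(D)g=\int\check\beta(t)\,g\circ\Phi_t\,dt,\\
\check\beta(t)=\frac1{2\pi}\int\beta(\xi)e^{-i\xi t}d\xi .
\end{gather*}
Along each trajectory this is the Fourier multiplier $\beta$, and $\LL$ is the multiplier $i\xi$. We say that $u$ has \emph{band} $B$, a compact set, if $t\mapsto u(\Phi_tx)$ has Fourier transform supported in $B$ for all $x\in M$. We write $|u|_p$ for the supremum over $x\in M$ of the $L^p(\R)$ norm of this function.

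Fix $\vartheta\in C_c^\infty(-1,1)$ with $\sum_k\vartheta(\xi-k)=1$. Fix an even $\beta\in C_c^\infty(-2,2)$ with $0\le\beta\le1$ and $\beta=1$ near $[-1,1]$. In this section $c$ denotes absolute constants.

\subsection{Filter Banks}
\begin{lemma}\label{lem:bank}
Let $u$ be $\mathbb C^n$-valued with band $[\omega-\Omega,\omega+\Omega]$. For every integer $m\ge1$,
\[
\delta_{6nm}(\re u)\le c\min\big\{\Omega m^{-1/2}|u|_\infty,\ \Omega^{3/2}m^{-1}|u|_2\big\}.
\]
\end{lemma}
\begin{proof}
Let $\Delta=\Omega/m$ and $\psi_k=\vartheta((D-\omega)/\Delta-k)u$ for $|k|\le m$. Then $u=\sum_k\psi_k$, so $\|C\|^2=2m+1$. Let $K$ multiply $\psi_k$ by $i(\omega+k\Delta)$. With $\vartheta_1(\xi)=i\xi\vartheta(\xi)$ and $y(t)=e^{-i\omega t}u(\Phi_tx)$, the residual is
\[
r_k(x)=\Delta\int\check\vartheta_1(\tau)\,y(\tau/\Delta)\,e^{-ik\tau}d\tau .
\]
Periodize the integrand with period $2\pi$ and apply Parseval's identity. Since $\sum_l|\check\vartheta_1(\tau+2\pi l)|$ is bounded, Cauchy--Schwarz gives
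\[
\sum_k|r_k(x)|^2\le c\Delta^2\int|\check\vartheta_1(\tau)|\,|y(\tau/\Delta)|^2d\tau .
\]
This is at most $c\min\{\Delta^2|u|_\infty^2,\Delta^3|u|_2^2\}$.
\end{proof}

\begin{theorem}\label{thm:univ}
For $N\ge12n$ we have $\delta_N\le c\sqrt{nRA/N}$. Moreover, the high-frequency part $x^\Omega=x-\beta(D/\Omega)x$ of the state satisfies
\begin{equation}\label{eq:tail}
\delta_N(x^\Omega)\le c\,(A/\Omega)\sqrt{n/N}\qquad(N\ge n).
\end{equation}
\end{theorem}
\begin{proof}
The kernel $\check\beta$ has integral one and first moment zero. Taylor's theorem gives $|x^\Omega|_\infty\le cA/\Omega^2$ and $|\LL x^\Omega|_\infty\le cA/\Omega$. For an integer $q\ge0$ write
\[
x^\Omega=\sum_{j=0}^{q-1}\big(x^{2^j\Omega}-x^{2^{j+1}\Omega}\big)+x^{2^q\Omega}.
\]
The $j$th term has band $[-2^{j+2}\Omega,2^{j+2}\Omega]$. Lemma \ref{lem:bank} with $m=2^{q-j}$ models it with error at most $c(A/\Omega)2^{-(q+j)/2}$. The last term has a model of dimension $n$ with error at most $c(A/\Omega)2^{-q}$. The total dimension is at most $12n2^q$, and is $n$ if $q=0$. Lemma \ref{lem:add} gives (\ref{eq:tail}).

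By Lemma \ref{lem:bank}, $\delta_N(x-x^\Omega)\le c\,\Omega R\sqrt{n/N}$ for $N\ge6n$. Take $\Omega=\sqrt{A/R}$ and add.
\end{proof}

\subsection{Damped Delay Lines}
Filter banks give the right order. For the right constant we store a tapered copy of the future signal in a delay line, and absorb it after it has passed the output.

\begin{lemma}\label{lem:line}
Let $B$ be a finite union of compact intervals, let the scalar $u$ have a band in the interior of $B$, and let $0<\eta<1$. For all large $T$ there is a complex model of an observable $\tilde u$, of dimension $(1+\eta)|B|T/(2\pi)+O(1)$, such that
\[
\|C\|^2=\frac{|B|}{2\pi}+O(T^{-1}),\quad\|\LL(u-\tilde u)\|_M=O(T^{-2}),
\]
and, for all $x\in M$,
\begin{equation}\label{eq:line}
|r(x)|\le\frac1T\Big(\int_0^T|u(\Phi_sx)|^2ds\Big)^{1/2}+\frac{\eta}{\sqrt T}.
\end{equation}
\end{lemma}
\begin{proof}
Let $\kappa=a$ on $[-\eta,0]$ and $\kappa=0$ on $(0,1]$. Let $\chi_0(s)$ equal $(e^{as}-e^{-a\eta})/(1-e^{-a\eta})$ on $[-\eta,0]$ and $1-s$ on $[0,1]$. Then $\kappa\chi_0-\chi_0'\to1_{[0,1]}$ in $L^2$ as $a\to\infty$. Fix a large $a$ and approximate $\chi_0$ in $H_0^1$. This gives $\chi\in C_c^\infty(-\eta,1)$ with $\chi(0)=1$ and
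\begin{equation}\label{eq:taper}
|u|_\infty\,\|\kappa\chi-\chi'-1_{[0,1]}\|_{L^2}\le\eta/2 .
\end{equation}

Regard $[-\eta T,T]$ as a circle with Lebesgue measure. Let $\Pi$ be the orthogonal projection onto its characters $e^{i\xi s}$ with $\xi\in B$. Put $y_x(s)=u(\Phi_sx)$ and $p_x(s)=\chi(s/T)y_x(s)$. On the range of $\Pi$ define
\[
\psi(x)=\Pi p_x,\quad K=\partial_s-T^{-1}\Pi\kappa(s/T),\quad Cz=z(0).
\]
Then $K+K^*\le0$. The dimension is as stated, and $\|C\|^2$ is the dimension divided by $(1+\eta)T$.

Suppose $\xi\notin B$ is at distance $d$ from the band of $u$. Then $e^{-i\xi s}y_x(s)$ has a third primitive bounded by $c|u|_\infty d^{-3}$, obtained by applying a smooth multiplier equal to $(i\omega)^{-3}$ for $|\omega|\ge d/2$. Three integrations by parts give $\int p_xe^{-i\xi s}ds=O(T^{-2}d^{-3})$. Summing the Fourier series shows that $(I-\Pi)p_x=O(T^{-2})$ uniformly in $s$ and $x$.

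With $\tilde u=C\psi$, the difference $u-\tilde u$ is the value of $(I-\Pi)p_x$ at $0$. The same estimate for $\LL u$ in place of $u$ therefore bounds $\LL(u-\tilde u)$. Finally, $\LL\psi=\Pi[\chi(s/T)y_x']$, so
\[
Tr(x)=\Pi\big[(\kappa\chi-\chi')(s/T)\,y_x\big]-\Pi\kappa(s/T)(I-\Pi)p_x .
\]
Now (\ref{eq:line}) follows from (\ref{eq:taper}).
\end{proof}

\subsection{Allocation Across Frequencies}
It remains to choose a length and a weight for the delay line at each frequency. Fix $\Omega$. For continuous positive definite matrix functions $\rho,W$ on $[-3\Omega,3\Omega]$, with integrals over that interval, put
\begin{gather*}
a_1=\max_{\mu\in\PP}\int\tr(W\,d\sigma_\mu),\\
a_2=\int\tr(\rho^{-1}W^{-1})\,d\xi,\qquad a_3=\Big\|\int\rho\,d\xi\Big\| .
\end{gather*}
These will measure the residual, the dimension and the norm of the output matrix.

\begin{lemma}\label{lem:design}
For every $\epsilon>0$ there are $\rho,W$ with $a_1+a_2+a_3\le3J(\PP)+\epsilon$, $\rho(-\xi)=\overline{\rho(\xi)}$ and $W(-\xi)=\overline{W(\xi)}$.
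\end{lemma}
\begin{proof}
The sum $a_1+a_2+a_3$ is the maximum over $(\mu,Q)$ of
\[
\Psi=\int\tr(W\,d\sigma_\mu)+\int\tr(\rho^{-1}W^{-1}+Q\rho)\,d\xi .
\]
The map $\mu\mapsto\sigma_\mu$ is affine, and it is weakly continuous by L\'evy's theorem. So $\Psi$ is affine and upper semicontinuous on the compact convex set of pairs $(\mu,Q)$. It is continuous and convex in $(\rho,W)$, since $\tr(\rho^{-1}W^{-1})$ is jointly convex on positive definite matrices \cite{ando}. Sion's minimax theorem \cite{sion} lets us exchange the infimum and the maximum. It suffices to show $\inf_{\rho,W}\Psi\le3J(\PP)$ for fixed $(\mu,Q)$.

For matrices $S,Q>0$, put $X=Q^{1/2}SQ^{1/2}$ and
\[
\rho=Q^{-1/2}X^{1/3}Q^{-1/2},\quad W=Q^{1/2}X^{-2/3}Q^{1/2}.
\]
Then $\tr(WS+\rho^{-1}W^{-1}+Q\rho)=3\tr X^{1/3}$. Adding small multiples of $I$ shows that the infimum is at most $3\tr X^{1/3}$ for singular $S,Q$ as well.

Enumerate a countable dense set of positive definite pairs, and at each $\xi$ choose the best of the first $k$. By monotone convergence, for large $k$ this finitely valued function gives $\Psi\le3J(\PP)+\epsilon$, apart from the singular part of $\sigma_\mu$. On a Lebesgue null set carrying that part, reset $W=\epsilon I$. Then approximate in $L^1(d\xi+\tr\sigma_\mu)$ by continuous functions with values in the convex hull of these finitely many values. Since $\epsilon$ is arbitrary, the claim follows.

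Reflecting $\xi$ and conjugating preserves each $a_i$, and each $a_i$ is convex. Averaging gives the symmetry.
\end{proof}

\section{Convergence Rates and Sharp Error Bounds}\label{sec:rates}

\subsection{The Exact Law}
\begin{theorem}\label{thm:main}
For every system satisfying Assumption 1 and every $\PP$, the number $J(\PP)$ is finite and
\[
\lim_{N\to\infty}N(\delta_N^\PP)^2=\frac{J(\PP)^3}{4\pi^2}.
\]
\end{theorem}
\begin{proof}
Theorems \ref{thm:lower} and \ref{thm:univ} give finiteness and the lower bound. It is enough to prove the upper bound for $g=\beta(D/\Omega)x$ with $\Omega$ fixed. Indeed, we may then give $x^\Omega$ a fraction $\theta$ of the dimension, use (\ref{eq:tail}) and Lemma \ref{lem:add}, and let $\Omega\to\infty$ and then $\theta\to0$.

Take $\rho,W$ from Lemma \ref{lem:design}. Partition $[0,2\Omega]$ into short intervals and enlarge each slightly to a compact interval $B_b$. Choose smooth $\beta_b\ge0$, supported in the interior of $B_b$, with
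\[
\sum_b\big(\beta_b(\xi)+\beta_b(-\xi)\big)=\beta(\xi/\Omega).
\]
Let $\rho_b,W_b$ be the values of $\rho,W$ at a point of $B_b$. Let $o_{bj}$, $1\le j\le n$, be orthonormal eigenvectors of $2\pi\rho_b^{1/2}W_b\rho_b^{1/2}$, with eigenvalues $1/\tau_{bj}$. Put $w_{bj}=(2\pi\rho_b)^{1/2}o_{bj}$ and $v_{bj}=(2\pi\rho_b)^{-1/2}o_{bj}$. Then
\begin{gather*}
\sum_jw_{bj}v_{bj}^*=I,\qquad\sum_jw_{bj}w_{bj}^*=2\pi\rho_b,\\
\sum_j\frac{v_{bj}v_{bj}^*}{\tau_{bj}}=W_b,\qquad\sum_j\tau_{bj}=\frac{\tr(\rho_b^{-1}W_b^{-1})}{2\pi}.
\end{gather*}
With $u_{bj}=\beta_b(D)v_{bj}^*x$ we have $g=2\re\sum_{b,j}w_{bj}u_{bj}$.

Apply Lemma \ref{lem:line} to $u_{bj}$ with length $T\tau_{bj}$. Take the direct sum of these models, regarded as a real model with output $2\re\sum w_{bj}\tilde u_{bj}$. The estimates below hold if the intervals are short enough, their total enlargement and $\eta$ are small enough, and then $T$ is large.

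\textbf{Dimension.} By Riemann sums and symmetry, the real dimension is
\[
\frac{2(1+\eta)T}{2\pi}\sum_{b,j}|B_b|\tau_{bj}+O(1)\le\frac{(a_2+\epsilon)T}{4\pi^2}.
\]

\textbf{Output.} For a real unit vector $e$,
\[
|C^Te|^2=4\sum_b|B_b|\,e^T\rho_be+O(T^{-1})\le2(a_3+\epsilon).
\]

\textbf{Residual.} By (\ref{eq:line}) and the invariance of $\mu$,
\[
T\|r\|_{L^2(\mu)}^2\le\sum_{b,j}\frac{(\|u_{bj}\|_{L^2(\mu)}+\eta)^2}{\tau_{bj}}.
\]
For $\eta=0$ the right side equals $\sum_b\int\beta_b^2\tr(W_b\,d\sigma_\mu)$. Now $\beta_b^2\le\beta_b$, the function $W$ is uniformly continuous, $\tr\sigma_\mu(\R)\le R^2$, and the measure $\tr(W\,d\sigma_\mu)$ is even. Hence $T\|r\|_\PP^2\le(a_1+\epsilon)/2$.

By Lemma \ref{lem:add}, correcting the output to $g$ costs $n$ dimensions and an error $O(T^{-2})$. Multiplying the three estimates gives
\[
\limsup_{N\to\infty}N\,\delta_N^\PP(g)^2\le\frac1{4\pi^2}\prod_{i=1}^3(a_i+\epsilon).
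\]
By the arithmetic--geometric mean inequality, the product is at most $(J(\PP)+2\epsilon)^3$. Let $\epsilon\to0$.
\end{proof}

\subsection{Uniform Error Bounds}
We write $\delta_N\asymp N^{-\gamma}$ if $N^\gamma\delta_N$ lies between two positive constants for all large $N$. From here on, constants may depend on the system.

\begin{theorem}\label{thm:dich}
If $S_\mu\ne0$ for some invariant measure $\mu$, then $\delta_N\asymp N^{-1/2}$. Otherwise $\delta_N=o(N^{-1/2})$. The first case holds whenever the flow has positive topological entropy on $M$.
\end{theorem}
\begin{proof}
The first assertion follows from Theorems \ref{thm:lower} and \ref{thm:univ}. Suppose instead that $J(\PP)=0$ for $\PP=\PP_{\rm all}$. For $u$ and $B$ as in Lemma \ref{lem:line}, that lemma and (\ref{eq:kb}) give
\begin{equation}\label{eq:crude}
\limsup_{N\to\infty}\sqrt N\,\delta_N(\re u)\le|B|\,\|u\|_\PP .
\end{equation}

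Fix $\Omega$ and take $\rho,W$ with $a_1+a_2+a_3\le\epsilon$. Let $B_0$ be the compact set on which $W$ has an eigenvalue at most one. The rest of $[-3\Omega,3\Omega]$ has $\tr\sigma_\mu$-measure at most $\epsilon$ for every $\mu$. On $B_0$ we have $\tr\rho\cdot\tr(\rho^{-1}W^{-1})\ge1$, so $|B_0|\le\sqrt{na_2a_3}\le\sqrt n\,\epsilon$.

Cover $B_0$ by the interior of a finite union $B$ of intervals with $|B|\le2\sqrt n\,\epsilon$. A smooth cutoff, equal to one on $B_0$ and supported inside $B$, splits each coordinate of $\beta(D/\Omega)x$ as $u'+u''$. Here $u'$ has a band inside $B$ and $\|u'\|_\PP\le R$, while $u''$ has band $[-2\Omega,2\Omega]$ and $\|u''\|_\PP\le\sqrt\epsilon$. Apply (\ref{eq:crude}) to these $2n$ terms, add, and let $\epsilon\to0$. This gives $\delta_N(\beta(D/\Omega)x)=o(N^{-1/2})$. Now use (\ref{eq:tail}) and let $\Omega\to\infty$.

If the topological entropy is positive, some invariant $\mu$ has positive entropy. The coordinates generate the Borel sets, so one of them is not measurable with respect to the Pinsker algebra. The time-one map has Lebesgue spectrum on the orthogonal complement of the Pinsker-measurable functions \cite{rokhlin}. Hence $\sigma_\mu$ is not singular.
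\end{proof}

Call $M$ \emph{trapping} if $\Phi_t(M)$ lies in the interior of $M$ for all $t>0$.

\begin{theorem}\label{thm:multi}
Let $f$ be $C^\infty$ and let $M$ be invariant or trapping. Suppose that, for a finite union $\Gamma\subset M$ of equilibria and periodic orbits,
\begin{equation}\label{eq:H}
\sup_{x\in M}\int_0^\infty\dist(\Phi_tx,\Gamma)^2dt<\infty .
\end{equation}
Then $\delta_N=O(1/N)$. Condition (\ref{eq:H}) holds if the nonwandering points in $M$ form finitely many hyperbolic equilibria and periodic orbits.
\end{theorem}
\begin{proof}
\textbf{Step 1: one frequency.} Let $u$ have band $[\omega-\Omega,\omega+\Omega]$, and let $E=|(\LL-i\omega)u|_2$. We claim that
\begin{equation}\label{eq:onefreq}
\delta_N(\re u)\le c\,\Omega^{1/2}E/N\qquad(N\ge2n).
\end{equation}
Put $u_j=\beta(2^j(D-\omega)/\Omega)u$, so that $u_0=u$. The frequencies of $u_j-u_{j+1}$ satisfy $2^{-j-1}\Omega\le|\xi-\omega|\le2^{1-j}\Omega$. Hence $|u_j-u_{j+1}|_2\le2^{j+1}E/\Omega$.

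For $0\le j<2q$, Lemma \ref{lem:bank} with $m=\lceil2^{q-j/4}\rceil$ models this difference with error at most $c\,\Omega^{1/2}E\,2^{-q-j/4}$. Model $u_{2q}$ by itself, with $K=i\omega$. Its residual is a filtered copy of $(\LL-i\omega)u$, and is at most $c\,\Omega^{1/2}E\,2^{-q}$ by Cauchy--Schwarz. The total dimension is $O(2^q)$, and is $2n$ if $q=0$. This proves (\ref{eq:onefreq}).

\textbf{Step 2: localization.} Let $M'=M$ in the invariant case. In the trapping case let $M'=\Phi_{-1}(M)$, a forward invariant neighborhood of $M$. Write $x=\sum_ig_i$ on $M$, with one smooth term for each orbit $\Gamma_i$ of $\Gamma$, such that $g_i$ vanishes near the other orbits. In the trapping case take $g_i$ supported in $M'$.

Fix $i$, and let $P$ be a period of $\Gamma_i$, with $P=1$ for an equilibrium. For $w=\LL^kg_i$, the function $w\circ\Phi_P-w$ is smooth and vanishes on $\Gamma$. It is therefore bounded on $M'$ by $c_k\dist(\cdot,\Gamma)$. Before a trajectory enters $M'$, this function is nonzero for time at most $P$. So (\ref{eq:H}) gives
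\begin{equation}\label{eq:diff}
|\LL^k(g_i\circ\Phi_P-g_i)|_2<\infty\qquad(k\ge0).
\end{equation}

\textbf{Step 3: harmonics.} Let $\Omega=2\pi/P$ and $u^l=\vartheta(D/\Omega-l)g_i$. Since all $|\LL^kg_i|_\infty$ are finite, $|u^l|_\infty$ and $|\LL u^l|_\infty$ decay faster than any power of $|l|$, and $g_i=\sum_l\re u^l$. The multipliers
\[
(\xi-l\Omega)\,\vartheta(\xi/\Omega-l)/(e^{iP\xi}-1)
\]
are smooth and bounded uniformly in $l$. By (\ref{eq:diff}) and Plancherel's theorem, $|(\LL-il\Omega)u^l|_2\le c(1+l^2)^{-2}$.

For $|l|\le N^{1/4}$, apply (\ref{eq:onefreq}) to $u^l$ with dimension $\lfloor N/(1+l^2)\rfloor$. Model the sum of the remaining terms with $K=0$. The total dimension is $O(N)$ and the total error is $O(1/N)$.

\textbf{Step 4: the hyperbolic case.} Take small neighborhoods $U'\Subset U$ of $\Gamma$. Finitely many wandering open sets cover $M\setminus U'$, so trajectories spend a uniformly bounded time outside $U'$. Crossing from $U'$ to the boundary of $U$ takes a definite time. Thus a trajectory has a bounded number of stays in $U$ that meet $U'$. During a stay $[t_1,t_2]$, with $t_2\le\infty$, hyperbolicity bounds the distance to $\Gamma$ by $c(e^{-\lambda(t-t_1)}+e^{-\lambda(t_2-t)})$ for some $\lambda>0$. This gives (\ref{eq:H}).
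\end{proof}

The system satisfies \emph{Axiom A} on $M$ if its nonwandering points in $M$ form finitely many disjoint hyperbolic basic sets. A basic set that is neither an equilibrium nor a periodic orbit has positive topological entropy \cite{fh}.

\begin{theorem}\label{thm:tri}
Let $f$ be $C^\infty$ and satisfy Axiom A on a connected trapping set $M$.
\begin{enumerate}
\item If the only basic set is one equilibrium or one periodic orbit, then $\delta_N=O(N^{-k})$ for every $k$.
\item If there are several basic sets, each an equilibrium or a periodic orbit, then $\delta_N\asymp N^{-1}$.
\item In all other cases $\delta_N\asymp N^{-1/2}$.
\end{enumerate}
\end{theorem}
\begin{proof}
\textbf{Case 1.} The orbit $\Gamma$ attracts all of $M$, so it is a sink. It has a continuous asymptotic phase $\gamma:M\to\Gamma$, which commutes with the flow. The Fourier coefficients of $s\mapsto\Phi_s\gamma(x)$ are eigenfunctions of $\LL$ with imaginary eigenvalues, and they decay faster than any power. Keeping the lowest ones and modeling the rest with $K=0$ gives $\delta_N(\gamma)=O(N^{-k})$.

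The function $y_x(s)=\Phi_sx-\Phi_s\gamma(x)$ and all its derivatives decay exponentially on $s\ge0$, uniformly in $x$. Expand it in the orthonormal Laguerre functions $\ell_j$. They satisfy $|\ell_j|\le\ell_j(0)=1$ and
\begin{gather*}
\ell_j'=-\tfrac12\ell_j-\textstyle\sum_{i<j}\ell_i,\\
-(s\ell_j')'+\tfrac14s\ell_j=(j+\tfrac12)\ell_j .
\end{gather*}
By the second identity and integration by parts, the coefficients of $y_x$ and of $y_x'$ are $O(j^{-k})$ for every $k$.

Let $\Pi$ project onto the first $m$ Laguerre functions, and take $\psi(x)=\Pi y_x$, $K=\partial_s$ and $Cz=z(0)$. Then $2\langle Kz,z\rangle=-|z(0)|^2$ and $\|C\|=\sqrt m$. The residual $\Pi\partial_s(I-\Pi)y_x$ is $O(m^{-k})$ for every $k$, and so is $\LL(x-\gamma-C\psi)$. Apply Lemma \ref{lem:add}.

\textbf{Case 2.} Theorem \ref{thm:multi} gives the upper bound. Not all the orbits are sinks, because their basins would disconnect $M$. So one of them has a nontrivial strong unstable manifold. This orbit lies in the interior of $M$, and Theorem \ref{thm:stab} applies.

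\textbf{Case 3.} The entropy is positive, and Theorem \ref{thm:dich} applies.
\end{proof}

\subsection{Logistic Dictionaries}
The conjunctive logistic functions of \cite{jy} are
\[
\Lambda_v(x)=\prod_{i=1}^n\big(1+e^{-\alpha(x_i-v_i)}\big)^{-1}.
\]
Linear combinations of them attain the rates above. Using each one as a separate observable is exponentially worse for a chaotic system.

\begin{theorem}\label{thm:logistic}
(a) Fix $\alpha>0$. In a model with $\psi=(x,\Lambda)$, each entry of $\Lambda$ may be replaced by a finite linear combination of the $\Lambda_v$, with an arbitrarily small change in the error.

(b) Suppose the topological entropy is positive. There is $c>0$, independent of $\alpha$, with the following property. If a model has sufficiently small error $\delta$, and its observables lie in the span of $1$, $x$ and $m$ functions $\Lambda_v$, then $m\ge e^{c/\delta}$.
\end{theorem}
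\begin{proof}
(a) Restrictions of $C^1$ functions are dense in $C(M)$ and invariant under the flow, so they form a core for $\LL$ \cite{en}. It remains to show that the $\Lambda_v$ span a dense subspace of $C^1$ on a box. A compactly supported distribution that annihilates all $\Lambda_v$ annihilates all translates of $\partial_1\cdots\partial_n\Lambda_0$. The Fourier transform of this Schwartz function has no zeros, so the distribution vanishes.

(b) We count sign patterns; for related entropy bounds on network size see \cite{bu}. There are $\epsilon,h>0$ such that, for all large integers $T$, some $e^{hT}$ trajectories differ pairwise by more than $4\epsilon$ in some coordinate at some integer time $t\le T$.

Take $T=\lfloor\epsilon/\delta\rfloor$. By (\ref{eq:pred}), their initial points are distinguished by the signs of $O(T)$ functions $(Ce^{tK}\psi)_i-k\epsilon$, with $k$ in a fixed finite set of integers. After clearing positive denominators, these are polynomials of degree at most $nm+1$ in the $2n$ variables $x_i$ and $e^{-\alpha x_i}$. They have at most $(c'(m+1)T)^{2n}$ sign patterns \cite{pollack}. Hence $(c'(m+1)T)^{2n}\ge e^{hT}$.
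\end{proof}

\section{Examples}\label{sec:examples}

\subsection{The Van der Pol Oscillator}
Let $\dot x_1=x_2$ and $\dot x_2=-x_1+a(1-x_1^2)x_2$. For $a>0$ the nonwandering set consists of a source and an attracting cycle, both hyperbolic. Theorem \ref{thm:tri} gives $\delta_N\asymp1/N$ on a trapping disc. On a trapping annulus around the cycle, $\delta_N$ decays faster than any power.

For $a<0$, the case simulated in \cite{jy}, the cycle repels and bounds an invariant closed disc. On that disc, Theorems \ref{thm:stab} and \ref{thm:multi} again give $\delta_N\asymp1/N$.

\subsection{The Toggle Switch}
Let
\[
\dot x_1=\frac{a_1}{1+x_2^{n_1}}-dx_1,\qquad\dot x_2=\frac{a_2}{1+x_1^{n_2}}-dx_2,
\]
with positive parameters and integer exponents, in a regime with two hyperbolic sinks and one hyperbolic saddle. A large box $[0,b]^2$ is trapping. The divergence is $-2d$, which excludes cycles and homoclinic loops, so only the three equilibria are nonwandering. Hence $\delta_N\asymp1/N$. On the order of $1/\delta$ observables are necessary and sufficient for error $\delta$ on the whole box, separatrix included.

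\subsection{An Oscillator with an Explicit Constant}
Let $\dot z=i|z|^2z$ on the unit disc, with $z=x_1+ix_2$, and let $\mu$ be normalized area. The frequency $|z|^2$ is uniform on $[0,1]$. So $S_\mu(\pm\xi)=(\xi/2)e_\pm e_\pm^*$ for $0<\xi<1$, where $e_\pm=(1,\mp i)^T/\sqrt2$. The best $Q$ is $I/2$, which gives $J^3=27/32$ and
\[
\lim_{N\to\infty}N(\delta_N^\mu)^2=\frac{27}{128\pi^2}.
\]
This system is integrable and has zero entropy. It has the same rate as a chaotic system, because its frequencies fill an interval.

\section{Conclusions}
We have determined the best closure that a stable state-inclusive Koopman model can achieve. In mean square, the leading term is given by the spectral density of the state, for every $C^1$ system. In the uniform norm, the order separates global stability, multistability and chaos. Since the lower bounds hold for every dictionary, they also limit every learning method.

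The results have three limitations. They use a Euclidean norm in which the model is dissipative, and other normalizations may give other exponents. In the uniform norm we have found orders, not constants. Finally, we count observables, not the cost of evaluating them: the optimal observables depend on $f$ and are computed from trajectories. The uniform constants, and the amount of data needed to learn a nearly optimal dictionary, remain open.

\end{document}
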